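# A short proof of guarded optimality against stationary opponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Powers, Shoham and Vu states that their algorithm PCM(S) is guardedly optimal against stationary opponents in $n$-player repeated games, after polynomially many rounds of experimentation. We give a short proof of this guarantee for a simplified version of the algorithm. One telescoping sum both shows that the cooperating players reach their target and identifies anyone who obstructs them. The experimentation period has length $O(n^3\epsilon^{-3}(M+\log(n/\delta)))$, where $M$ bounds the number of actions per player. We also show that the printed statement cannot be proved word for word. Opponents who follow the protocol must count as cooperators, as they do in the original proof, and the fixed cycles played by PCM(S) must be replaced.

## 1 Introduction

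Suppose several copies of a learning algorithm play a repeated game with two other kinds of players, some stationary and some arbitrary. Nobody is told who is who. The *guarded optimality* criterion of Powers, Shoham and Vu [13] asks the copies to earn payoffs that they could not have jointly improved upon had they known everyone's type and the stationary strategies. Theorem 1 of [13] says that their algorithm PCM(S) does this after polynomially many rounds.

The original proof uses six lemmas. It approximates a target by a cycle of mixed actions, analyzes a randomized process by which the players agree on a cycle, and searches over subsets of players to explain any loss of payoff.

We dispense with all three steps. In each round the cooperating players maximize the worst case of one weighted sum of their payoffs, giving more weight to those who are behind. The difference between the planned and realized value of this sum splits into one charge per player, and a player whose charges grow too large is no longer trusted. Honest players are unlikely to accumulate large charges, and while all charges are small, everyone is on target.

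Our theorem departs from the printed one in two respects, and counterexamples show that both are necessary.

- Efficiency is guaranteed for the set of players who follow the protocol, whether or not they run the algorithm. This is the convention of the proof in [13], though not of its formal definition. Without it no algorithm meets the criterion (Proposition 1).
- The algorithm keeps the outline of PCM(S) (partition, coordinate, monitor), but its blocks are different. PCM(S) itself fails even under that convention, because it commits to a fixed cycle (Proposition 2).

We keep the full generality of the original: any game, any number of players, all three types at once, independent randomization by the learners, and correlated adaptive adversaries.

Section 2 fixes the model, Section 3 reviews earlier work, and Section 4 states the criterion. Section 5 gives the algorithm and derives the theorem from three lemmas, which are proved in Appendix B.

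## 2 The environment

A known stage game has $n\ge2$ players. Player $i$ has between $2$ and $M$ actions and a payoff function $u_i$ with values in $[0,1]$, extended multilinearly to mixed actions. (The signal of PCM(S) also needs two actions.) The game is repeated, all actions are observed, and players care about average payoffs.

The players are divided into three sets, unknown to the algorithm:

- a nonempty set $X$ of players who run the algorithm;
- a set $Y$ of stationary players, where $j\in Y$ draws each action from a fixed unknown distribution $\sigma_j$;
- a set $Z$ of unconstrained players, whose strategy maps each history to a distribution over their joint actions.

Given the history, the actions of the players in $X\cup Y$ are independent of one another and of the joint action of $Z$. The *security value* of a player $i\notin Y$ is
$$SV_i=\max_{x_i}\min_b\,u_i(x_i,\sigma_Y,b),$$
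where $x_i$ is a mixed action and $b$ is a joint action of the players outside $Y\cup\{i\}$.

Vectors are compared coordinatewise, and $p>q$ means strict inequality in every coordinate. A scalar added to a vector is added to each coordinate.

## 3 Previous work

PCM(S) builds on [12, 17], and we take its outline and opening signal from [13]. We know of no later simplification of its analysis. AWESOME [9] and CMLeS [7] also combine self-play with best response, but in self-play they aim for a stage-game Nash equilibrium, which need not be efficient. From AWESOME we borrow the idea of keeping copies synchronized by having them perform the same computations and tests on the public history.

Reaching a vector target through weighted scalar games is Blackwell's approachability method [4]. We choose the weights by a no-regret rule, as in [1], using the product update analyzed in [6]. Collina et al. [8] characterize the convex sets approachable by independently randomizing learners, and our set $F$ below is an instance of their halfspace condition. When a learner defects, their guarantee is one of individual regret. Here the remaining players must also identify the defector and continue to cooperate efficiently. We select targets by Kalai's egalitarian rule [11], which Tossou et al. [15] use for self-play.

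Alon et al. [2] study the identification of a single deviator. Capitaine et al. [5] monitor repeated games with test martingales, and Yin [18] monitors running sums of the payoff effects of each player's actions. Our test belongs to this family. It uses the standard hybrid argument, changing one player's action at a time, to handle many correlated deviators.

The contribution here is the way these ideas are combined. The only results we use without proof are the inequalities of Hoeffding and Ville, stated in Appendix B.

## 4 The Criterion

Let $K$ be a nonempty set of players disjoint from $Y$.

**Definition 1.** A vector $p\in\mathbb R^K$ is *enforceable by $K$* if the members of $K$ have independently randomizing strategies under which
$$\liminf_{T\to\infty}\ \mathbb E\Big[\frac1T\sum_{t\le T}u_i(a^t)\Big]\ge p_i\qquad\text{for all }i\in K$$
whenever $Y$ plays $\sigma_Y$, whatever the remaining players do. Here $a^t$ is the action profile in round $t$.

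**Definition 2.** A vector $v\in\mathbb R^K$ is *$\epsilon$-good for $K$* if $v_i\ge SV_i-\epsilon$ for all $i\in K$, and no $p$ enforceable by $K$ satisfies $p\ge v+\epsilon$.

An outcome with $\epsilon$-good payoffs is $\epsilon$-Pareto-efficient enforceable in the sense of [13, Definition 3]. That definition also mentions an initial history, which does not affect enforceability when $Y$ is stationary.

The $(\epsilon,\delta)$-guarded optimality criterion asks for such an outcome with probability at least $1-\delta$. As in the proof in [13], this probability includes the randomness of the experimentation period.

It remains to say which set $K$ is meant. Definition 4 of [13] takes $K=X$. Section 6 and the proof of Lemma 2 there count anyone who conforms to the protocol as a cooperator. Only the second reading can be met in general, because some games have an empty core (see [3] for the relevant notion). The classical majority game shows this.

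**Proposition 1.** *There is a three-player game in which, under the reading $K=X$, no algorithm is $(\epsilon,\delta)$-guardedly optimal for $\epsilon<1/6$ and $\delta<1/3$.*

*Proof.* Each player votes for one of the three players. Anyone with at least two votes receives $1$, and the others receive $0$. All security values are $0$. By voting together on a fixed schedule, any pair can enforce any division of $1$ between its members.

Let all three players run the algorithm, and let $v$ be their lower limit average payoffs. These sum to at most $1$, so in every play some pair has total at most $2/3$. Hence one fixed pair does so with probability at least $1/3$. Call that pair $X$ and put the third player, with its strategy unchanged, in $Z$. With probability at least $1/3$, some vector enforceable by $X$ gives both members at least $1/6$ more than $v$. ∎

We therefore use the second reading. The cooperating set $K$ consists of the players who gave the signal and have not failed the monitoring test.

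## 5 Stationary Opponents

### 5.1 Algorithm Description

Given $\epsilon,\delta\in(0,1)$, set
$$\eta=\frac{\epsilon}{8n},\qquad \tau=\Big\lceil \eta^{-2}\Big(M+\ln\frac{3n^2}{\delta}\Big)\Big\rceil .$$

The algorithm, which we call SPCM (simplified PCM), divides the players into a cooperating set $K$, a set $R$ presumed stationary, and an untrusted set $U$. Everything it computes depends only on the public history, with ties broken lexicographically, so all copies agree. Appendix A shows that common names for players and actions are not needed.

After the opening signal, players only ever move into $U$. These moves divide play into at most $n$ *epochs*. Consecutive epochs with the same $K$ form a *period*, and the signal counts as part of the first period.

**Partition.** Play your first action $\tau$ times, then your second action $\tau$ times. Let $K$ be the set of players who gave this signal, let $R$ be everyone else, and let $U=\emptyset$. For $j\in R$, let $x_j$ be the empirical distribution of $j$'s first $2\tau$ actions.

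**Coordinate.** For a probability vector $\lambda$ on $K$, write $u_\lambda=\sum_{i\in K}\lambda_iu_i$. At the start of each epoch define
$$w(\lambda)=\max_{x_K}\min_{a_U}u_\lambda(x_K,x_R,a_U),\qquad s_i=\max_{x_i}\min_b u_i(x_i,x_R,b)\quad(i\in K),$$
$$F=\{p\in\mathbb R^K:\ \lambda\cdot p\le w(\lambda)\text{ for all }\lambda\}.$$
Here $x_K$ ranges over profiles of independent mixed actions, $a_U$ over joint actions of $U$, and $b$ over joint actions of the players outside $R\cup\{i\}$.

Let $Q$ be the average, by round, of the targets used earlier in the current period, or $Q=s$ if there were none. Choose the *target*
$$P\in\arg\max\Big\{\min_{i\in K}(p_i-Q_i):\ p\in F,\ p\ge s\Big\}.\tag{1}$$
The feasible set is a closed subset of $[0,1]^K$. It contains $s$, because the members of $K$ can all play their maxmin actions at once. So $P$ exists.

Number the rounds of the epoch $t=1,2,\dots$, and define shortfalls and weights by
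$$g_i^t=P_i-u_i(a^t),\qquad W_i^t=\prod_{r\le t}(1+\eta g_i^r),\qquad W_i^0=1.$$
In round $t$, let $\lambda^t$ be proportional to $W^{t-1}$, let $x_K^t$ attain $w(\lambda^t)$, and play your component of $x_K^t$.

**Monitor.** After round $t$, start from the profile $(x_K^t,x_R,a_U^t)$. Go through the players $j\in K\cup R$ in order, replacing $j$'s mixed action by its realized action $a_j^t$. The *charge* $c_j^t\in[-1,1]$ is the decrease in $u_{\lambda^t}$ caused by $j$'s replacement. If any players satisfy
$$\sum_{r\le t}c_j^r>\eta(2t+\tau),\tag{2}$$
move them to $U$ and begin a new epoch. A copy that is itself moved to $U$ plays arbitrarily afterwards, and the procedure stops if $K$ becomes empty.

### 5.2 Formal Properties

**Theorem 1.** *Let $T_0=\tau/\eta=O\big(n^3\epsilon^{-3}(M+\log(n/\delta))\big)$. Fix any game, any partition $(X,Y,Z)$, any stationary strategies for $Y$ and any strategy for $Z$. If the players in $X$ run SPCM, then with probability at least $1-\delta$ all of the following hold.*

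1. *From the end of the signal onward, $X\subseteq K\subseteq X\cup Z$.*
2. *For every $T\ge T_0$ and every period of length at least $T$, the average payoff over the first $T$ rounds of the period is $\epsilon$-good for that period's $K$.*
3. *Every limit point of the average payoff over the whole game is $\epsilon$-good for the final $K$.*

Thus SPCM is $(\epsilon,\delta)$-guardedly optimal, in the sense of Section 4, with experimentation period $T_0$. As in [13], exposing a false cooperator restarts coordination. This happens fewer than $n$ times.

*Proof.* We use three lemmas, proved in Appendix B. They say that honest players stay trusted, that the targets are met, and that the targets are efficient.

**Lemma 1.** *With probability at least $1-\delta$, every $j\in Y$ is placed in $R$ with $x_j$ within total variation distance $\eta$ of $\sigma_j$, and no member of $X\cup Y$ is ever moved to $U$.*

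**Lemma 2.** *In every play, the first $T$ rounds of any epoch satisfy $\sum_{t\le T}g_i^t\le3n\eta(T+\tau)$ for all $i\in K$.*

**Lemma 3.** *On the event of Lemma 1, let $\bar P$ be the average, by round, of the targets used so far in a period. Then $\bar P\ge SV-n\eta$, and no $p$ enforceable by $K$ satisfies $p>\bar P+n\eta$.*

Assume the event of Lemma 1, which gives part 1. Let $v$ be the average payoff to $K$ over the first $T\ge\tau/\eta$ rounds of a period. These rounds include at most $2\tau$ signal rounds and meet at most $n$ epochs. By Lemma 2,
$$Tv\ge(T-2\tau)\bar P-3n\eta(T+n\tau).$$
Since $\bar P\le 1$, $\tau/T\le\eta$ and $n\eta\le1/8$,
$$v\ge\bar P-2\eta-3n\eta(1+n\eta)\ge\bar P-6n\eta.\tag{3}$$
By Lemma 3, $v\ge SV-7n\eta$, and no enforceable $p$ satisfies $p>v+7n\eta$. As $7n\eta<\epsilon$, part 2 follows.

Both conditions on $v$ are preserved under limits, and the finitely many rounds before the last period do not affect limit points. This gives part 3. ∎

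### 5.3 Discussion

**When the literal definition holds.** Unless a member of $Z$ gives the signal and passes the test forever, the final $K$ equals $X$, and part 3 is the conclusion of [13, Definition 4] as printed. If no member of $Z$ gives the signal, there is only one period. The average from round $1$ is then $\epsilon$-good for $X$ at every time $T\ge T_0$, even if adversaries pose as stationary players for a long time.

The printed conclusion also holds whenever $X=\{i\}$. A lone player can enforce at most $SV_i$, since $Z$ can minimize its payoff in each round. In a two-player game either $|X|=1$ or $Z=\emptyset$, so SPCM meets the literal criterion for $n=2$. By Proposition 1, this cannot extend to $n=3$.

**Why the cycles must be replaced.** PCM(S) settles on a fixed cycle of mixed actions that guarantees each cooperator its security value [13, Section 6.1]. This can be inefficient even when every player is correctly classified.

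**Proposition 2.** *There is a game with $X=\{1,2\}$ and $Z=\{3\}$ in which $X$ can enforce $(1/2,1/2)$, but every fixed cycle that guarantees both security values pays $(1/3,1/3)$.*

*Proof.* Player 1 chooses from $\{0,1,\mathit{out}\}$, player 2 from $\{\mathit{in},\mathit{out}\}$, and player 3 from $\{0,1\}$. Let $u_3=0$. If anyone plays *out*, players 1 and 2 each receive $1/3$. Otherwise
$$u_1=\frac{1+a_1-a_3}{2},\qquad u_2=1-u_1.$$
Both security values are $1/3$. If player 2 stays in and player 1 copies player 3's previous action, the sum of $a_1-a_3$ telescopes. So $(1/2,1/2)$ is enforceable.

For a fixed cycle, let $f$ be the average probability that nobody plays *out*. Add player 1's payoff against $a_3\equiv1$ to player 2's payoff against $a_3\equiv0$. The result is $\frac23(1-f)+\frac12f=\frac23-\frac f6$. The two guarantees therefore force $f=0$. ∎

Relaxing the guarantees by $\epsilon$ only permits $f\le12\epsilon$, so approximation does not close the gap.

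## 6 Conclusions and Future Work

Guarded optimality against stationary opponents follows from a short argument once the same weighted payoff is used for both planning and monitoring. The resulting experimentation period is logarithmic in $1/\delta$, whereas the bound in [13] is polynomial in $1/\delta$.

We have not treated the bounded-memory opponents of [13, Theorem 3]. Proposition 1 applies to that class too, since its example has $Y=\emptyset$. It would be interesting to extend the charging argument to such opponents, and to characterize the games in which the literal criterion can be met.

## A SPCM Implementation Details

**Computation.** Like Theorem 1 of [13], our theorem counts rounds and assumes a solver for the optimization problems. SPCM calls the solver in every round, and we make no claim about running time.

**Playing without common names.** PCM(S) allows its copies to select different optimal solutions initially, while SPCM breaks ties using the numbering of players and actions. If the copies number these differently, they can construct a common numbering as follows.

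Accept as a signal any action played $\tau$ times followed by any other action played $\tau$ times. A stationary player produces this with probability $\sum_{a\ne b}(\sigma_j(a)\sigma_j(b))^\tau\le4^{1-\tau}$, which is still at most the quantity $\beta$ in the proof of Lemma 1.

Each signaller then spends $M$ rounds playing all its actions, and $\tau$ rounds playing uniformly at random. Number its actions by first appearance, so that these last $\tau$ rounds form a string of integers. Before the first epoch, move to $U$ any signaller who omitted an action or shares its string with another signaller. This removes a member of $X$ with probability at most $n^22^{-\tau}\le\delta/3$, which the proof of Lemma 1 has to spare.

The strings now order $K$, so lexicographic choices of $P$ and $x_K^t$ agree across copies. Define the charges by averaging over all orders of $K\cup R$, as in the Shapley value [14]. Averaging preserves their range, their sum and the bound on their conditional means, which are the only properties we use.

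The opening now takes at most $4\tau$ rounds. This changes $2\eta$ to $4\eta$ in (3), whose last inequality still holds because $n\ge2$. Theorem 1 is therefore unchanged.

## B Supporting Proofs for SPCM

We use two classical inequalities.

- *Hoeffding* [10]. In $k$ independent trials, the frequency of an event exceeds its probability by more than $\eta$ with probability at most $e^{-2k\eta^2}$.
- *Ville* [16]. A nonnegative supermartingale with $L_0=1$ satisfies $\Pr(\sup_tL_t\ge B)\le1/B$ for every $B>0$.

Also, $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, so any $z_1,\dots,z_T\in[-1,1]$ satisfy
$$\ln\prod_{t\le T}(1+\eta z_t)\ge\eta\sum_{t\le T}z_t-\eta^2T.\tag{4}$$

*Proof of Lemma 1.* Put $\beta=\delta/(3n^2)$, so that $e^{M-\eta^2\tau}\le\beta$. A player $j\in Y$ gives the signal with probability at most $4^{-\tau}\le\beta$. By Hoeffding's inequality, applied to each subset of its actions, its empirical distribution is more than $\eta$ from $\sigma_j$ with probability at most $2^Me^{-4\tau\eta^2}\le\beta$.

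Suppose none of these events occurs. Condition on the history at the start of an epoch, and fix $j\in X\cup Y$ outside $U$. Its charge has the form
$$c_j^t=f(x)-f(a_j^t),$$
where $x$ is $x_j^t$ for $j\in X$ and $x_j$ for $j\in Y$. The function $f$ is linear in $j$'s mixed action, takes values in $[0,1]$, and is determined by the past and the other players' current actions. Given those, $a_j^t$ has law $x_j^t$ or $\sigma_j$ respectively. In both cases $\mathbb E[c_j^t\mid\text{past}]\le\eta$.

Hence
$$L_t=e^{-\eta^2t}\prod_{r\le t}(1+\eta c_j^r),$$
stopped at the end of the epoch, is a nonnegative supermartingale with $L_0=1$. By (4), condition (2) implies $\ln L_t>\eta^2\tau$. By Ville's inequality, $j$ is moved to $U$ in this epoch with probability at most $e^{-\eta^2\tau}\le\beta$.

There are $n$ players and at most $n$ epochs, so the total failure probability is at most $(2n+n^2)\beta\le2\delta/3$. ∎

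*Proof of Lemma 2.* Because $P\in F$ and the charges telescope,
$$\lambda^t\cdot g^t\ \le\ w(\lambda^t)-u_{\lambda^t}(a^t)\ \le\ u_{\lambda^t}(x_K^t,x_R,a_U^t)-u_{\lambda^t}(a^t)\ =\ \sum_{j\in K\cup R}c_j^t .$$
Nobody satisfied (2) before round $T$, so each player's charges through round $T$ total at most $\eta(2T+\tau)+1\le2\eta(T+\tau)$. Therefore
$$\sum_{t\le T}\lambda^t\cdot g^t\le2n\eta(T+\tau).$$

The total weight starts at $|K|\le n$ and is multiplied by $1+\eta\,\lambda^t\cdot g^t\le e^{\eta\lambda^t\cdot g^t}$ in round $t$. With (4), this gives
$$\eta\sum_{t\le T}g_i^t-\eta^2T\ \le\ \ln W_i^T\ \le\ \ln n+2n\eta^2(T+\tau).$$
Since $\ln n\le\eta^2\tau$, we obtain $\sum_{t\le T}g_i^t\le(2n+1)\eta(T+\tau)\le 3n\eta(T+\tau)$. ∎

*Proof of Lemma 3.* Call a vector $q$ *unimprovable* if $q\ge s$ and no $p\in F$ satisfies $p>q$. We first show, by induction on the epochs of a period, that $\bar P$ is unimprovable.

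During an epoch, $\bar P=(1-\alpha)Q+\alpha P$ for some $\alpha\in(0,1]$. Let $m=\min_i(P_i-Q_i)$ be the optimal value in (1). In the first epoch, $\alpha=1$. In a later epoch, $Q$ is still unimprovable, because moving players from $R$ to $U$ can only lower $s$ and $w$, and so $m\le0$. In either case $\bar P\ge s$ and
$$\bar P\ge Q+\alpha m\ge Q+m.$$
A point $p\in F$ with $p>\bar P$ would be feasible in (1) with value greater than $m$. Thus $\bar P$ is unimprovable.

Now replacing $\sigma_Y$ by $x_Y$ changes any expected stage payoff by at most $n\eta$. Fixing the players in $R\setminus Y$ at their estimates only restricts the minimizing side in the definition of $SV_i$. Hence $\bar P\ge s\ge SV-n\eta$.

Finally, suppose strategies $\pi_K$ enforce $p$, and fix $\lambda$. Let each $j\in R\setminus Y$ play $x_j$. After each history $h$, let $U$ play a minimizer of $u_\lambda(\pi_K(h),x_R,\cdot)$. The expected value of $u_\lambda$ is then at most $w(\lambda)+n\eta$ in every round, so $\lambda\cdot p\le w(\lambda)+n\eta$. This holds for every $\lambda$, which means that $p-n\eta\in F$. Since $\bar P$ is unimprovable, $p>\bar P+n\eta$ is impossible. ∎
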